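# The Safe Inertia Parameter of Pricing and Bidding under Arbitrary Round-Trip Delays Is Exponentially Small in the Number of Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—The pricing and bidding algorithms of Niu and Li solve resource sharing problems with a coupled convex cost. They are known to converge asynchronously under diagonal dominance, and they contain an inertia parameter γ, the weight given to new information. We ask whether a small γ can replace diagonal dominance, and how small it must be. We consider n users, each with one outstanding exchange with the provider and arbitrary round-trip delays, and we bound the curvature ratio between the cost and the utilities by L. For every fixed L > 0, the supremum of the values of γ that guarantee convergence is e^{−Θ(n)}, for both algorithms. Hence exponential damping is needed in the worst case even when the undamped synchronous iteration is an arbitrarily strong contraction. The counterexamples are quadratic and use exponentially long delays. For 468 users and L = 193, every γ ≥ 10^{−41} fails on some instance. The instability also occurs in the cloud bandwidth reservation model.**

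***Index Terms*—Resource allocation, coupled objective, pricing, asynchronous convergence, unbounded delays, inertia, products of projections.**

## I. Introduction

In the sharing problem, a provider allocates resources so as to maximize the sum of $n$ private utilities minus a cost that couples all users. Niu and Li [1] solve it with two fixed-point algorithms. In *pricing*, the provider moves each price toward the marginal cost. In *bidding*, each user moves its bid toward its marginal utility. In both, an inertia parameter $\gamma\in(0,1]$ sets the fraction of the move that is made.

The asynchronous guarantees in [1] rest on diagonal dominance, which compares the curvature of each utility with a sum of $n$ absolute values. This is demanding: in the traces studied there, the condition held for about 70% of the 468 users. The same experiments indicate that $\gamma<1$ widens the range of convergence, but the pricing algorithm is analyzed only for $\gamma=1$.

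In this paper, we ask whether inertia alone can protect these algorithms against arbitrary delays, and how much of it is needed. The provider–user architecture gives some reason for hope. If each user waits for a reply before writing again, then at most $n$ stale updates are in transit, however long the delays. One might expect $\gamma$ of order $1/n$ to absorb them.

The true order is exponential, as we show in three steps. *First*, an explicit $\gamma=e^{-O(n)}$ ensures convergence for every convex instance with a bounded curvature ratio, including box constraints, without diagonal dominance or a delay bound. *Second*, and mainly, $\gamma=e^{-\Omega(n)}$ is necessary for every fixed positive curvature ratio, however small. We build a chain of identical groups of users that can move a long way while gaining almost no welfare. A single delayed message then cancels that gain. *Third*, we reproduce the instability with the cost and utility functions of the cloud bandwidth model in [1].

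Sec. II reviews related work, and Sec. III states the model and the results. Sec. IV proves convergence. Sec. V gives the counterexample for strong coupling, and Sec. VI extends it to arbitrarily weak coupling. Sec. VII treats bandwidth reservation, and Sec. VIII concludes.

## II. Related Work

In the classical totally asynchronous model, a linear iteration with matrix $B$ converges under all schedules if and only if $|B|$ has spectral radius below one [2], [3]. For a damped gradient iteration this requires generalized diagonal dominance, however small the stepsize. The analysis in [1] uses the nonlinear counterpart of this condition. That model allows an update to combine values of unrelated ages, so its counterexamples need not be realizable by a provider exchanging requests and replies with users.

Without dominance, the usual guarantees tie the stepsize to a delay bound [3], [4], or to the distribution or observed size of the delays [5]–[7]. Delay-free parameters are available for a specially designed averaging method [8], and for coordinate updates whose blocks are sampled independently of the delays [9]. For asynchronous SGD with delay-adaptive stepsizes, the guarantees depend polynomially on the number of workers and not on the delays [10]. In our setting each user owns a coordinate, the stepsize is constant, and an adversary controls both order and delays. We know of no earlier exponential obstruction in this setting.

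Our proofs compare the squared distance that a process travels with the energy that it loses. For products of orthogonal projections, such comparisons appear in Sakai [11] and in Kirchheim, Kopecká and Müller [12], and related displacement bounds are given in [13]. Moving a vector almost without loss through many small projections is the idea behind the examples in [14]. We obtain an exponential effect in the number of coordinates by reusing one subsystem recursively. Sec. VI also uses the logarithmic growth of triangular truncation [15], which Oswald [16] exploited in a worst-case study of relaxation methods.

## III. The Sharing Problem with Arbitrary Round-Trip Delays

We consider the problem

$$\text{maximize}\quad \sum_{i=1}^n U_i(x_i)-C(x)\qquad\text{subject to}\quad x\in\mathcal B=\prod_i[a_i,b_i].\tag{1}$$

As in [1], each $U_i$ is concave, $C$ is convex, and all are increasing and twice continuously differentiable. The responses of the users and of the provider are

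$$X_i(p_i)=\arg\max_{x_i\in[a_i,b_i]}U_i(x_i)-p_ix_i,\qquad Y(p)=\arg\max_{x\in\mathcal B}p^{\mathsf T}x-C(x).$$

Unmarked norms are Euclidean or spectral.

### A. Asynchronous Pricing and Bidding

An *event* of user $i$ is the arrival of its message at the provider, who replies using the latest messages received from everyone. A *schedule* is any sequence of events in which every user occurs infinitely often. Any finite number of events may thus occur during one round trip.

**Algorithm 1 (Pricing [1]):** The state consists of the recorded requests $x\in\mathcal B$ and the outstanding prices $p$. An event of user $i$ performs, in this order,

$$x_i:=X_i(p_i),\qquad p_i:=(1-\gamma)p_i+\gamma\nabla_iC(x).\tag{2}$$

**Algorithm 2 (Bidding [1]):** The state consists of the recorded bids $p$ and the bids $\tilde p$ in transit, and the allocation is $Y(p)$. An event of user $i$ performs, in this order,

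$$p_i:=\tilde p_i,\qquad \tilde p_i:=(1-\gamma)p_i+\gamma U_i'\big(Y_i(p)\big).\tag{3}$$

An initial state is *consistent* if $x=X(p)$ in Algorithm 1, or $\tilde p=p$ in Algorithm 2.

Both algorithms are invariant under a change of the unit of each $x_i$. An instance has *curvature ratio at most $L$* if, in some choice of units, the following holds on $\mathcal B$:

- for Algorithm 1, $U_i''\le-1$ for all $i$, and $\nabla^2C\preceq LI$;
- for Algorithm 2, $U_i''\ge-1$ for all $i$, and $\nabla^2C\succeq I/L$.

When $L<1$, the synchronous price iteration is a Euclidean contraction with modulus $1-\gamma(1-L)$, for every $\gamma$ and every $n$.

### B. Safe Inertia Parameters

We call $\gamma\in(0,1]$ *$(n,L)$-safe* for an algorithm if the allocation converges to the solution of (1) for every instance with $n$ users and curvature ratio at most $L$, every initial state and every schedule.

**Theorem 1.** *Let $\Lambda=1+32L^2$. For both algorithms, $\gamma$ is $(n,L)$-safe whenever*

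$$\gamma\le\frac{1}{20\,n^3\Lambda^{2n+2}}.\tag{4}$$

**Theorem 2.** *For both algorithms, $\gamma\in(0,1]$ is not $(n,L)$-safe in either of the following cases:*

*(a) $L\ge193$, $n\ge2$ and $\gamma\ge(2/3)^{\lfloor n/2\rfloor-1}$;*

*(b) $L>0$ and $\gamma\ge M2^{-n/M}$, where $M$ depends only on $L$, and $M=\exp(O(L^{-5}))$ as $L\to0$.*

*Convergence fails on a quadratic instance, from consistent initial states arbitrarily close to the optimum.*

Together, the theorems show that the supremum of the safe values is $e^{-\Theta(n)}$ for every fixed $L>0$. For $n=468$, the threshold in (a) is below $10^{-41}$.

## IV. Asynchronous Convergence Analysis

### A. A Common Form of the Two Algorithms

Both algorithms act on a function

$$F(z)=\Phi(z)+\sum_if_i(z_i),$$

where $\Phi$ is convex with an $L$-Lipschitz gradient and each $f_i$ is 1-strongly convex on an interval. In particular, $F$ is bounded below.

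For Algorithm 1, take $z=x$, $\Phi=C$ and $f_i=-U_i$. For Algorithm 2, extend $U_i$ to a continuously differentiable function on $\mathbb R$ with $U_i''=-1$ outside $[a_i,b_i]$, and take

$$z=p,\qquad\Phi(p)=\max_{x\in\mathcal B}\,\{p^{\mathsf T}x-C(x)\},\qquad f_i(p_i)=\max_{x_i\in\mathbb R}\,\{U_i(x_i)-p_ix_i\}.$$

The required properties follow from the duality between smoothness and strong convexity, and $\nabla\Phi=Y$.

Let $z^t$ be the value after event $t$, and let $t_0$ be a time by which every user has had an event. For an event $t>t_0$ of user $i$, let $\sigma(t)$ be that user's previous event, and put

$$c_t=\nabla_i\Phi(z^{\sigma(t)}),\qquad d_t=z_i^t-z_i^{t-1},\qquad e_t=f_i(z_i^{t-1})-f_i(z_i^t)-c_td_t.$$

Thus $e_t$ is the progress that the step appears to make under the stale signal $c_t$.

**Lemma 3.** *The function $\zeta\mapsto f_i(\zeta)+c_t\zeta$ is nonincreasing along the segment from $z_i^{t-1}$ to $z_i^t$, and $d_t^2\le2\gamma e_t$.*

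*Proof:* In Algorithm 1, the endpoints are $X_i(q)$ and $X_i(q')$ for some price $q$, where $q'=(1-\gamma)q+\gamma c_t$. Since $X_i$ is monotone, the step moves toward the minimizer $X_i(c_t)$ without passing it. Strong convexity gives $-(q'-q)d_t\ge d_t^2$ and

$$e_t\ge-(c_t-q')d_t+\tfrac12d_t^2\ge\Big(\frac{1-\gamma}{\gamma}+\frac12\Big)d_t^2\ge\frac{d_t^2}{2\gamma}.$$

In Algorithm 2, the minimizer is $U_i'(c_t)$, and the step covers a fraction $\gamma$ of the distance to it. By convexity, it removes at least a fraction $\gamma$ of the gap to the minimum. That gap is at least $(d_t/\gamma)^2/2$. ∎

### B. Distance Is Controlled by Apparent Progress

Write $E(s,t)=\sum_{s<\tau\le t}e_\tau$. The following bound is independent of the length of the time window.

**Proposition 4.** *Assume (4), and let $K=80n^2\Lambda^{2n+1}$. For all $t_0\le s\le T$,*

$$\|z^T-z^s\|^2\le K\,E(s,T).\tag{5}$$

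*Moreover, every event $t$ with $\sigma(t)\ge t_0$ satisfies*

$$F(z^t)-F(z^{t-1})\le-\frac12e_t+\frac1{4n}E(\sigma(t),t-1).\tag{6}$$

The proof is given in the appendix.

*Proof of Theorem 1:* The intervals $(\sigma(t),t-1]$ belonging to one user are disjoint, and at most $n$ events after $t_0$ have $\sigma(t)<t_0$. Summing (6) therefore gives

$$F(z^T)\le\text{const}-\tfrac14E(t_0,T).$$

Hence $\sum_te_t<\infty$, and $z^t$ is a Cauchy sequence by (5).

Every user has infinitely many events. So (2) and (3) show that the allocation and the prices tend to a pair $(\bar x,\bar p)$ with $\bar p=\nabla C(\bar x)$ and $\bar x=X(\bar p)$ in Algorithm 1, or $\bar p_i=U_i'(\bar x_i)$ and $\bar x=Y(\bar p)$ in Algorithm 2. In either case, $\bar x$ maximizes both $\sum_iU_i(x_i)-\bar p^{\mathsf T}x$ and $\bar p^{\mathsf T}x-C(x)$ over $\mathcal B$. It therefore maximizes their sum. ∎

## V. Failure of Larger Inertia Parameters

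### A. Quadratic Instances and Words

Fix a symmetric matrix $H$ with $0\prec H\preceq LI$. Take $\mathcal B=[-1,1]^n$ and $U_i(x_i)=p^\circ x_i-x_i^2/2$. For Algorithm 1, let

$$C(x)=p^\circ\mathbf 1^{\mathsf T}x+\tfrac12x^{\mathsf T}Hx.$$

For Algorithm 2, replace $H$ by $H^{-1}$ in this formula. A large constant $p^\circ$ makes all functions increasing, and the optimum is $0$.

Put $A=I+H$. While no constraint binds, an event of user $i$ is the linear map

$$V_i:\qquad x_i:=x_i+d_i,\qquad d_i:=-\gamma(Ax)_i.\tag{7}$$

In Algorithm 1, $d_i=p^\circ-p_i-x_i$ is the pending change of the request. In Algorithm 2, $x$ in (7) stands for $p-p^\circ\mathbf 1$, we have $d=\tilde p-p$, and the allocation is $Hx$. Consistent states are those with $d=0$.

It now suffices to find a bounded orbit of (7), starting with $d=0$, that does not tend to zero. After scaling down, such an orbit never meets a constraint. Its $x$-component cannot tend to zero, since $d$ would then do so too.

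For any positive definite $A$, call $\|x\|_A^2=x^{\mathsf T}Ax$ the *energy* and $Ax$ the *gradient*. Let $\Pi_S$ minimize the energy over the coordinates in $S$, with the others fixed. This is an orthogonal projection for the inner product $\langle x,y\rangle_A=x^{\mathsf T}Ay$. A *word* $P$ is a finite product of such projections, and its adjoint $P^*$ is the reversed word. A word is *complete* if its sets cover all coordinates.

We use three elementary facts.

1. A displacement $\Delta$ supported on $S$ is the step made by $\Pi_S$ exactly when the gradient vanishes on $S$ afterwards. The step loses energy $\Delta^{\mathsf T}A\Delta$.
2. The initial gradient may be prescribed arbitrarily, since $A$ is invertible.
3. A complete word strictly decreases the energy of every $x\ne0$. Otherwise no step would move $x$, and the whole gradient would vanish.

**Lemma 5.** *Suppose $\gamma(1+L)<2$, and let $P$ be a word for $I+H$. Let $\bar V_P$ replace $x$ by $Px$ and set $d_i=0$ for every coordinate used by $P$. Then $\bar V_P$ is a limit of finite products of the $V_i$ that involve exactly those coordinates. The initial segments of these products can be kept uniformly bounded.*

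*Proof:* After one application of $V_i$, each repetition multiplies $(Ax)_i$ by $1-\gamma A_{ii}\in(-1,1)$. So the powers of $V_i$ converge to the map $\bar V_i$ that applies $\Pi_{\{i\}}$ and clears $d_i$. This map is nonexpansive for the norm $(\|x\|_A^2+\|d\|^2)^{1/2}$.

Gauss–Seidel sweeps over $S$ converge to $\Pi_S$, so $\bar V_P$ is a limit of products of the $\bar V_i$. In a product with $m$ factors, replace each factor by a power of $V_i$ within $\varepsilon/m$ of it, where $\varepsilon\le1$. The total error is at most $e^\varepsilon-1$. Every initial segment has norm at most $e$ times the supremum of the norms of the powers $V_i^j$. ∎

### B. One Delayed User

Let $w$ be a unit vector. We say that $(A,w)$ has *gain at least $\kappa>0$* if some complete word $P$ and some $x\ne0$ satisfy

$$\big(w^{\mathsf T}(Px-x)\big)^2\ge\kappa\big(\|x\|_A^2-\|Px\|_A^2\big).\tag{8}$$

For example, the one-dimensional pair $(1,1)$ has gain at least 1.

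A single run with a large gain yields a motion that can be reversed exactly, after a small change of the gradient along $w$.

**Lemma 6.** *Suppose (8) holds. Then there are $\lambda\in(0,1/\kappa]$ and vectors $g,\xi$, with $w^{\mathsf T}\xi=1$, such that:*

- *(forward stroke) from gradient $g$, the word $P$ produces displacement $\xi$;*
- *(backward stroke) from gradient $g+A\xi+\lambda w$, the word $P^*$ produces displacement $-\xi$.*

*Each stroke loses energy $\lambda$.*

*Proof:* Put $a=A^{-1}w$, $h=(P^*-I)a$ and $D=I-P^*P$. By fact 3, $D$ is positive definite for $\langle\cdot,\cdot\rangle_A$. Since $\langle h,x\rangle_A=w^{\mathsf T}(Px-x)$, the Cauchy–Schwarz inequality and (8) give

$$1/\lambda:=\langle h,D^{-1}h\rangle_A\ge\kappa.$$

Let $x^0=\lambda D^{-1}h$, $x^1=Px^0$, $\xi=x^1-x^0$ and $g=Ax^0$. Then $w^{\mathsf T}\xi=1$, and the forward loss is $\langle Dx^0,x^0\rangle_A=\lambda$. The equation $Dx^0=\lambda h$ rearranges to

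$$P^*(x^1+\lambda a)=x^0+\lambda a,$$

which is the backward stroke. Its loss is $-\lambda+2\lambda\langle a,\xi\rangle_A=\lambda$. ∎

We now add a user, numbered 0, whose gradient changes sign during a stroke. Its pending update then arrives pointing uphill. Define

$$\hat A_\theta=\begin{pmatrix}1&\theta w^{\mathsf T}\\ \theta w&A\end{pmatrix}.$$

**Proposition 7.** *Let $(A,w)$ have dimension less than $n$ and gain at least $\kappa$. Suppose that, for some $\theta_0>0$, the spectrum of $\hat A_{\theta_0}$ lies in $[m_-,m_+]$, with $m_->0$ and $m_+/m_-<1+L$. If*

$$\gamma\ge\frac{2m_-}{\kappa\theta_0^2},\tag{9}$$

*then the conclusions of Theorem 2 hold for $\gamma$. If also $\gamma(1+L)<2$, then for some $0\prec H\preceq LI$, a finite product of the $V_i$ involving every user has spectral radius greater than 1.*

*Proof:* If $\gamma(1+L)\ge2$, take $H=(2/\gamma-1)I$. Every coordinate then changes sign at each of its events after the first. So assume $\gamma(1+L)<2$. We may also assume that $\hat A_\theta$ has dimension $n$, because surplus users can be left uncoupled and at their optimum.

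For $0\le\theta\le\theta_0$, the matrix $\hat A_\theta$ is a convex combination of the similar matrices $\hat A_{\pm\theta_0}$. Its spectrum therefore lies in $[m_-,m_+]$. Put $\alpha=(1+L)/m_+>1/m_-$ and $I+H=\alpha\hat A_\theta$. Then $0\prec H\preceq LI$.

Regard the word $P$ in (8) as a word for $\hat A_\theta$ that does not move coordinate 0. Words are unaffected by the factor $\alpha$. With $\mathbf e_0$ the unit vector of coordinate 0, define

$$Q=P-\gamma\alpha\,\mathbf e_0\mathbf e_0^{\mathsf T}\hat A_\theta,\qquad W=V_0\bar V_{P^*}V_0\bar V_P.$$

Let $\iota(x)$ be the state with $d_0=-\gamma\alpha(\hat A_\theta x)_0$ and all other $d_i=0$. Then $V_0\bar V_P\,\iota(x)=\iota(Qx)$. The second term of $Q$ is self-adjoint for the energy inner product, so

$$W\iota(x)=\iota(Q^*Qx).$$

Moreover, the range of $W$ lies in the range of $\iota$.

Take $\theta=\theta_0$, and measure gradients and energy by $\hat A_\theta$. Start with gradient $(-\theta/2,\,g)$. The forward stroke loses $\lambda$ and raises the gradient of user 0 to $\theta/2$. The pending update then adds $\gamma\alpha\theta/2$ to $x_0$. This increases the energy by more than $\gamma\alpha\theta^2/2$, which is at least $\lambda$ by (9). Thus the energy norm of $Q$ exceeds 1, and $W$ has an eigenvalue greater than 1. Lemma 5 and the continuity of the spectral radius prove the last assertion.

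At $\theta=0$, the energy norm of $Q$ is at most 1, because $|1-\gamma\alpha|<1$. By continuity, we can choose $\theta$ at which it equals 1. Then $W$ has bounded powers and fixes $\iota(\bar x)$ for some $\bar x\ne0$.

Use the norm $y\mapsto\sup_{k\ge0}\|W^ky\|$, in which $W$ is nonexpansive. By Lemma 5, there are finite products $W_j$, each involving every user, within $2^{-j-2}$ of $W$ for $j\ge1$. Start at $(\bar x,0)$ and apply $V_0,W_1,W_2,\dots$. The first event gives $\iota(\bar x)$. After each $W_j$, the state differs from $\iota(\bar x)$ by a relative error of at most $e^{1/4}-1<1/2$. The intermediate states are bounded by Lemma 5. This is the required orbit. ∎

### C. Followers

To increase the gain, we attach new coordinates $y$ through a positive definite matrix

$$A'=\begin{pmatrix}A+\chi ww^{\mathsf T}&-wb^{\mathsf T}\\-bw^{\mathsf T}&G\end{pmatrix}.\tag{10}$$

A set $J$ of new coordinates is *matched*, with *response* $\rho$, if $\rho$ is supported on $J$ and

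$$(G\rho)_J=b_J,\qquad b^{\mathsf T}\rho=\chi.\tag{11}$$

A matched set can follow the old coordinates at no cost.

**Lemma 8.** *Let $J$ be matched, and suppose the gradient vanishes on $J$. Add $J$ to every set of a word for $A$. The old coordinates then have the same displacement $\Delta$, and the word has the same loss, as under $A$ from the same old gradient. The old gradient changes by $A\Delta$, the new coordinates move by $(w^{\mathsf T}\Delta)\rho$, and the gradient on $J$ stays zero.*

*Proof:* By (10) and (11),

$$A'\begin{pmatrix}\Delta\\(w^{\mathsf T}\Delta)\rho\end{pmatrix}=\begin{pmatrix}A\Delta\\(w^{\mathsf T}\Delta)(G\rho-b)\end{pmatrix},$$

and the lower block vanishes on $J$. Apply fact 1 to each step. ∎

Moving only new coordinates, by $\Delta y$, changes the old gradient by $-(b^{\mathsf T}\Delta y)w$. This supplies the change along $w$ that Lemma 6 requires between strokes.

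### D. An Amplifier with Two Users

*Proof of Theorem 2(a):* In (10), take

$$G=\begin{pmatrix}4&3\\3&4\end{pmatrix},\qquad b=2\sqrt6\begin{pmatrix}1\\1\end{pmatrix},\qquad\chi=6,$$

and let $w'$ represent the functional $(y_1-y_2)/\sqrt2$. Start from $(A_0,w_0)=(1,1)$ and make this extension $k$ times, obtaining $(A_k,w_k)$ of dimension $2k+1$.

We first check the spectrum. Let $\psi_0$ be the original coordinate. For the $j$th pair, put $\psi_j=(y_1-y_2)/\sqrt2$ and $\varphi_j=(y_1+y_2)/\sqrt2$. In these orthonormal coordinates, the energy is

$$\sum_{j=1}^k\big(7\psi_{j-1}^2-8\sqrt3\,\psi_{j-1}\varphi_j+7\varphi_j^2\big)+\psi_k^2.$$

So the spectrum lies in $[m_-,m_+]$ with $m_\pm=7\pm4\sqrt3$, and $m_+/m_-<194$. Adding user 0 with $\theta_0=1/2$ replaces the eigenvalue 1 by $1/2$ and $3/2$, which lie in the same interval.

Next, we show that each extension multiplies the gain by at least $3/2$. Each new coordinate by itself is a matched set, with response $\sqrt6/2$. Perform three operations:

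1. Make a forward stroke with $y_1$ following.
2. Move $y_2$ by $-\lambda/(2\sqrt6)$, which adds $\lambda w$ to the old gradient.
3. Make a backward stroke with $y_2$ following.

Prescribe the initial gradient to be $g$ on the old coordinates and zero on $y_1$. Choose its $y_2$-entry so that this entry vanishes after operation 2. By fact 1 and Lemmas 6 and 8, the three operations form a complete word.

The total loss is $2\lambda(1+\lambda/12)$, and $y_1-y_2$ increases by $\sqrt6\,(1+\lambda/12)$. The new gain is therefore at least

$$\frac{3(1+\lambda/12)^2}{2\lambda(1+\lambda/12)}\ge\frac32\kappa.$$

Thus $(A_k,w_k)$ has gain at least $(3/2)^k$. Since $2m_-/\theta_0^2=8m_-<1$, Proposition 7 with $k=\lfloor n/2\rfloor-1$ completes the proof. ∎

## VI. Extension to Arbitrarily Weak Coupling

Under weak coupling, a follower moves much less than the coordinates that drive it, so the preceding amplifier is unavailable. We instead make many strokes. A layer of *switches* routes each stroke to its own *latch*, which keeps the displacement. *Collectors* follow the latches through a Hilbert matrix and gain a logarithmic factor. *Triggers* supply the gradient changes between strokes.

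### A. The Construction

Let $\ell=\min\{L,1\}/15$, and let $N$ be the least power of two with $\ln N\ge30\ell^{-5}$. From a Hadamard matrix, take $N/2$ orthonormal vectors $h_k\in\{\pm N^{-1/2}\}^N$ orthogonal to $\mathbf 1$. Let $S_k$ index the $N/2$ positive entries of $h_k$. Let $B$ be the $N\times N$ matrix whose rows $2k-1$ and $2k$ both equal $h_k$. Define

$$Z_{it}=\frac{(-1)^{t+1}}{\pi(i-t+1/2)},\qquad1\le i\le2N-1,\quad1\le t\le N.$$

We have $\|Z\|\le1$, because the numbers $1/(\pi(j+1/2))$, $j\in\mathbb Z$, are the Fourier coefficients of the unimodular function $\mathrm ie^{-\mathrm i\phi/2}$ on $(0,2\pi)$.

The $5N-1$ new coordinates are $y=(u,v,r,s)$: switches $u$, latches $v$ and triggers $r$ in $\mathbb R^N$, and collectors $s\in\mathbb R^{2N-1}$. In (10), take

$$y^{\mathsf T}Gy=\|y\|^2-2\ell(v+r)^{\mathsf T}Bu-2\ell s^{\mathsf T}Zv,\qquad b^{\mathsf T}y=\frac{\ell}{\sqrt N}\sum_ju_j,$$

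and $\chi=\ell^2(1+\nu)/2$, where

$$\omega=\sum_{j=0}^{N-1}\frac1{\pi^2(j+1/2)^2}\le\frac12,\qquad\nu=\frac{\ell^2}{2-\ell^2-2\ell^2\omega}\in\Big[\frac{\ell^2}2,\ \ell^2\Big].$$

Let $w'$ represent the functional $\sum_is_i/\sqrt{2N-1}$.

Iterate this extension from $(1,1)$, and finally add user 0 with $\theta_0=\ell$. Every matrix obtained in this way differs from $I$ by three terms:

- The blocks $G-I$ have norm at most $3\ell$, since $\|Z\|\le1$ and two stacked copies of $B$ have norm 2.
- The sum of the terms $\chi ww^{\mathsf T}$ has norm at most $\ell^2$.
- The sum of the couplings between levels has norm at most $\ell$, since $\|b\|=\ell$ and all the vectors $w$, $b$ and $\mathbf e_0$ involved have disjoint supports.

All spectra therefore lie in $[m_-,m_+]$ with $m_\pm=1\pm(4\ell+\ell^2)$, and

$$\frac{m_+}{m_-}<\frac{1+5\ell}{1-5\ell}\le1+15\ell\le1+L.\tag{12}$$

### B. The Gain

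**Proposition 9.** *If $(A,w)$ has gain at least $\kappa\ge1$ and the extension $A'$ above is positive definite, then $(A',w')$ has gain at least $2\kappa$.*

*Proof:* For $1\le t\le N$, write $k=\lceil t/2\rceil$ and let

$$J_t=\{u_j:j\in S_k\}\cup\{v_t\}\cup\{s_i:t\le i<t+N\}.$$

Define $\rho_t$, supported on $J_t$, by

$$u_j=\frac{\ell(1+\nu)}{\sqrt N},\qquad v_t=\nu,\qquad s_i=\ell\nu Z_{it}.$$

On $J_t$, the entries of $G\rho_t$ are $\ell/\sqrt N$ at the switches and zero at the collectors. The entry at the latch is

$$\nu-\tfrac12\ell^2(1+\nu)-\ell^2\nu\omega=0.$$

Also $b^{\mathsf T}\rho_t=\chi$. So every $J_t$ is matched.

Let $\tau_t$ move $r_t$ by 1 and each $u_j$, $j\in S_k$, by $\ell/\sqrt N$. This leaves the gradient unchanged at these switches and at all collectors. Moreover,

$$b^{\mathsf T}\tau_t=\ell^2/2,\qquad\tau_t^{\mathsf T}G\tau_t=1-\ell^2/2.$$

For $t=1,\dots,N$, plan two operations:

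1. Make a stroke with $J_t$ following, forward for odd $t$ and backward for even $t$. The new coordinates move by $(-1)^{t+1}\rho_t$.
2. Move the new coordinates by $(-1)^t(2\lambda/\ell^2)\tau_t$.

These displacements, and hence all changes of the gradient, are fixed in advance. We may therefore choose the initial gradient entry by entry, as follows:

- It is $g$ on the old coordinates and zero on all switches.
- At $v_t$, it is chosen to vanish at the start of stroke $t$.
- At $s_i$, it is chosen to vanish at the start of the first stroke that $s_i$ follows.
- At $r_t$, it is chosen to vanish just after $r_t$ moves.

We check that the plan is a word. During the four operations with $t\in\{2k-1,2k\}$, the old gradient passes through

$$g,\qquad g+A\xi,\qquad g+A\xi+\lambda w,\qquad g+\lambda w,\qquad g,$$

as Lemma 6 requires. Over these operations, the net changes of $x$, of $u$ and of $v_{2k-1}+v_{2k}+r_{2k-1}+r_{2k}$ are all zero. The switch gradient

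$$u-\ell B^{\mathsf T}(v+r)-\ell(w^{\mathsf T}x)\mathbf 1/\sqrt N$$

therefore returns to zero after each such group of four. Within the group, it stays zero on $S_k$.

Each collector follows a consecutive run of strokes, and its gradient stays zero throughout that run. Thus the gradient vanishes on $J_t$ when stroke $t$ starts, and Lemma 8 applies. After operation 2, the gradient vanishes on the support of $\tau_t$, so that operation is a projection too. Every coordinate is used, and the word is complete.

Since $\lambda\le1$, the total loss is at most

$$N\Big(\lambda+\frac{4\lambda^2}{\ell^4}\Big)\le\frac{5N\lambda}{\ell^4}.$$

Every stroke increases $\sum_is_i$ by

$$\frac{\ell\nu}\pi\sum_{j=0}^{N-1}\frac1{j+1/2}\ge\frac{\ell^3\ln N}{2\pi}.$$

The squared displacement along $w'$ is thus at least $N\ell^6\ln^2N/80$. The gain is at least $\ell^{10}\ln^2N/(400\lambda)\ge2\kappa$. ∎

*Proof of Theorem 2(b):* Let $M=5N$. The assumption $M2^{-n/M}\le\gamma\le1$ implies $n\ge2$. Make $k=\lfloor(n-2)/M\rfloor$ extensions. The result has dimension less than $n$ and gain at least $2^k\ge2^{n/M}/4$. Hence

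$$\frac{2m_-}{2^k\theta_0^2}\le8\ell^{-2}2^{-n/M}\le M2^{-n/M}\le\gamma.$$

By (12), Proposition 7 applies. ∎

## VII. Cloud Bandwidth Sharing: a Case Study

In the reservation model of [1], $x_i\in[0,1]$ is the guaranteed portion of the demand of channel $i$. Demands have means $\mu$ and covariance matrix $\Sigma$. For positive constants $\beta,\vartheta,B_i$, the cost and the utilities are

$$C(x)=\beta\big(\mu^{\mathsf T}x+\vartheta\sqrt{x^{\mathsf T}\Sigma x}\big),\qquad U_i(x_i)=w_{i1}\mu_ix_i-w_{i2}e^{q_i(x_i)},$$

where $q_i(x_i)=B_i(1-x_i)\mu_i+\frac12B_i^2(1-x_i)^2\Sigma_{ii}$. This special structure does not remove the instability.

**Proposition 10.** *Let $0<L<1$ and $M2^{-n/M}\le\gamma\le1$, with $M$ as in Theorem 2(b). There are means, covariances and positive weights for $n+1$ channels with the following property. The optimal state is locally attracting for synchronous pricing with every inertia parameter. However, it is an unstable fixed point of Algorithm 1 with parameter $\gamma$ under some periodic schedule.*

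*Proof:* Take the $n\times n$ matrix $H$ supplied by the last assertion of Proposition 7 for the construction of Sec. VI. Put $y_i=x_i-x_{n+1}/2$ for $i\le n$, and define $\Sigma$ by

$$(\beta\vartheta)^2x^{\mathsf T}\Sigma x=x_{n+1}^2+y^{\mathsf T}Hy.$$

At $x^*=(\frac12,\dots,\frac12,1)$, we have $\nabla_iC=\beta\mu_i$ for $i\le n$, and the Hessian of $C$ in these coordinates is $H$.

Take the means large, so that in particular $C$ is increasing. For $i\le n$, choose $w_{i2}$ so that $U_i''(1/2)=-1$. The exponential term then contributes at most $1/(B_i\mu_i)$ to $U_i'(1/2)$, so some $w_{i1}>0$ gives $U_i'(1/2)=\beta\mu_i$. Give the last channel so large a linear weight that it requests 1 at all prices near $\nabla_{n+1}C(x^*)$. Then $x^*$ is optimal.

Near the optimum, the last price affects no other variable. The synchronous price iteration has a block triangular Jacobian with diagonal blocks $(1-\gamma)I-\gamma H$ and $1-\gamma$. Its spectral radius is below 1 for every $\gamma\in(0,1]$.

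The asynchronous events of the first $n$ channels linearize to (7). Append an event of the last channel to the product from Proposition 7, and repeat this sequence periodically. On states with $x_{n+1}=1$, the map for one period is smooth near the optimum, and its Jacobian has spectral radius greater than 1. The fixed point is therefore unstable. ∎

## VIII. Concluding Remarks

With one outstanding exchange per user and a bounded curvature ratio, inertia can replace diagonal dominance in both pricing and bidding. In the worst case, however, the parameter must be exponentially small in the number of users, for every fixed curvature ratio. The bad schedules make one user wait through exponentially many events, so they do not conflict with good performance under short or random delays. The constants in our two exponents are far apart, especially for small $L$, and their true dependence on $L$ remains open.

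## Appendix A: Proofs

*Proof of Proposition 4:* Condition (4) implies

$$\gamma L\le\tfrac14,\qquad2\gamma n\le1,\qquad2\gamma L^2K\le\frac1{4n}.\tag{13}$$

We prove (5) by induction on $T$. The case $T=t_0$ is trivial. Assume (5) for all earlier end times.

**Step 1: descent.** Let $t\le T$ and $\sigma(t)\ge t_0$. The smoothness of $\Phi$ gives

$$\begin{aligned}F(z^t)-F(z^{t-1})&\le-e_t+L\|z^{t-1}-z^{\sigma(t)}\|\,|d_t|+\frac L2d_t^2\\&\le-e_t+\frac{d_t^2}{8\gamma}+\frac L2d_t^2+2\gamma L^2\|z^{t-1}-z^{\sigma(t)}\|^2.\end{aligned}$$

Lemma 3, the induction hypothesis and (13) now yield (6) for these events.

**Step 2: an energy bound within a window.** Fix $s$ with $t_0\le s<T$, and put $\delta=\sqrt{E(s,T)}$. If $\delta=0$, nothing moves, so assume $\delta>0$. Define

$$R_t=\max_{s\le\tau\le t}\|z^\tau-z^s\|,\qquad h_i(\zeta)=f_i(\zeta)+\nabla_i\Phi(z^s)\zeta,$$

$$D(z)=\Phi(z)-\Phi(z^s)-\nabla\Phi(z^s)^{\mathsf T}(z-z^s)\ge0.$$

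Then $F=\sum_ih_i+D$ up to a constant.

Call an event $\tau\in(s,T]$ *fresh* if $\sigma(\tau)\ge s$, and *stale* otherwise. Each user has at most one stale event, and it precedes that user's fresh events. By Lemma 3,

$$\sum_{\text{stale}}|d_\tau|\le\sqrt{2\gamma n}\,\delta\le\delta.\tag{14}$$

Let $y_i$ be the value of $z_i$ just before its first fresh event, or $z_i^s$ if it has none. Let $\Delta_i^t$ be its total displacement in fresh events up to time $t$, and put

$$\eta_i^t=h_i(y_i+\Delta_i^t)-h_i(y_i).$$

By (6), the fresh events up to $t$ increase $F$ by at most $\delta^2/4$ in total. By convexity, a stale event $\tau\le t$ increases $D$ by at most $LR_t|d_\tau|$. Since $D(z^t)\ge0=D(z^s)$, we obtain

$$\sum_i\eta_i^t\le\tfrac14\delta^2+LR_t\delta.\tag{15}$$

**Step 3: a bound for each user.** For any $\zeta$ between $y_i$ and $y_i+\Delta_i^t$, we claim that

$$h_i(y_i)-h_i(\zeta)\le\delta^2+LR_{t-1}|\zeta-y_i|.\tag{16}$$

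Divide the segment from $y_i$ to $\zeta$ according to the fresh event that first traverses each part. Distinct parts belong to distinct events, and each part is traversed in the direction of $\zeta$. On the part belonging to event $\tau$, Lemma 3 shows that $f_i+c_\tau(\cdot)$ drops by at most $e_\tau$. Also $|c_\tau-\nabla_i\Phi(z^s)|\le LR_{t-1}$. Summing over the parts proves (16).

If $|\Delta_i^t|\le\delta$, then (16) gives

$$\eta_i^t\ge\tfrac14(\Delta_i^t)^2-\tfrac54\delta^2-LR_t\delta.\tag{17}$$

For each user $i$ and sign $\epsilon\in\{\pm1\}$, *mark* the first time $\tau\le T$, if any, at which $\epsilon\Delta_i^\tau>\delta$. There are at most $2n$ marked times, and distinct pairs $(i,\epsilon)$ have distinct marks.

Suppose $\epsilon\Delta_i^t>\delta$, and let $\tau\le t$ be the corresponding mark. Applying (16) at time $\tau$ gives

$$h_i(y_i+\epsilon\delta)-h_i(y_i)\ge-\delta^2-LR_{\tau-1}\delta.$$

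The function $u\mapsto h_i(y_i+\epsilon u)-h_i(y_i)-u^2/2$ is convex and vanishes at 0. Comparing its values at $\delta$ and at $u=|\Delta_i^t|$, we get

$$\eta_i^t\ge\tfrac12u^2-u\big(\tfrac32\delta+LR_{\tau-1}\big)\ge\tfrac14u^2-\tfrac92\delta^2-2L^2R_{\tau-1}^2.\tag{18}$$

**Step 4: the recursion.** Let $S_t$ be the sum of $R_{\tau-1}^2$ over the marked times $\tau\le t$. By (14), $\|z^t-z^s\|^2\le2\|\Delta^t\|^2+2\delta^2$. Combining this with (15), (17) and (18) gives

$$\|z^t-z^s\|^2\le40n\delta^2+16nLR_t\delta+16L^2S_t.$$

The right side is nondecreasing in $t$, so it also bounds $R_t^2$. Using $16nLR_t\delta\le R_t^2/2+128n^2L^2\delta^2$, we find

$$R_t^2\le\Omega_t:=80n^2\Lambda\delta^2+(\Lambda-1)S_t.$$

The quantity $\Omega_t$ changes only at a marked time $\tau$, where

$$\Omega_\tau=\Omega_{\tau-1}+(\Lambda-1)R_{\tau-1}^2\le\Lambda\,\Omega_{\tau-1}.$$

Hence $R_T^2\le80n^2\Lambda^{2n+1}\delta^2$. This is (5), and the induction is complete. ∎
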